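# A SHORT PROOF OF THE CONVERGENCE RATE OF BARRIER METHODS FOR CONVEX OPTIMAL CONTROL PROBLEMS WITH GRADIENT STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex optimal control problems with a linear state equation, a pointwise bound on the gradient of the state, and a Slater point. Schiela and Wollner proved that, for logarithmic and rational barriers, the cost on the central path exceeds the optimal cost by $O(\mu)$ when the barrier parameter $\mu$ ranges over a bounded interval. We prove this under the same assumptions, with an explicit constant, by comparing the barrier minimizer with a single convex combination of three controls. The proof uses no dual variables and is the same for all barrier orders. Separately, we give short proofs of the first order optimality conditions and of the bound on the multipliers.

**Key words.** interior point method, central path, rate of convergence, gradient constraints, Slater condition

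**AMS subject classifications.** 90C51, 49M05

## 1. Introduction

Bounds on the gradient of the state occur in optimal control when thermal or mechanical stresses must be kept small. A barrier method replaces such a bound by an integral term in the objective, weighted by a parameter $\mu>0$. The minimizers $(q_\mu,u_\mu)$ of the resulting problems form the central path, and one wants to know how fast this path approaches the solution $(\bar q,\bar u)$. For convex problems with a Slater point the answer is the main theorem of Schiela and Wollner [10, Theorem 5.1]: for barriers of any order $r\ge1$ and $\mu$ in a bounded interval,

$$J(q_\mu,u_\mu)\le J(\bar q,\bar u)+C\mu. \tag{1.1}$$

For the logarithmic barrier and finitely many constraints, (1.1) is the classical duality gap estimate [2, section 11.2]. Error estimates that include inverse barriers can be found in [5]. In function space the barrier minimizer may touch the bound, so that its multiplier is in general a measure. Schiela [9] developed the corresponding theory for pointwise state constraints, and [10] extends it to gradient bounds. Later work includes a self-concordant approach based on a smoothed constraint [6], and an analysis of inexact methods through approximate optimality conditions [1], whose rates for power barriers involve assumptions on the barrier path.

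The proof in [10] is the only one known to us in this generality. It combines the description of barrier subdifferentials from [9] with a chain rule of Clarke and Rockafellar to obtain an optimality system. The measures in this system are then bounded by splitting off an almost active set. A second splitting of the domain and Hölder's inequality lead to (1.1).

We show that none of these steps is needed. If $\breve q$ is a Slater point, it suffices to compare $q_\mu$ with

$$\tfrac12q_\mu+\left(\tfrac12-t\right)\bar q+t\breve q,\qquad t\text{ proportional to }\mu.$$

This control keeps half of the slack of $q_\mu$ and gains a margin of order $\mu$, so the barrier term rises by at most $O(\mu)$. The error in the cost, on the other hand, is at least halved, up to $O(\mu)$. Since $q_\mu$ is a minimizer, that error must be $O(\mu)$.

Two familiar ideas are combined here. Shifting the solution towards an interior point is a standard device; see, e.g., [3, section 3.2]. By itself it handles $r>1$, but it loses a factor $|\ln\mu|$ for $r=1$. That a logarithmic barrier rises by a bounded amount when one moves halfway to another feasible point is known from the theory of self-concordant barriers [8, section 2.3]. Our contribution is the observation that together they give (1.1) directly, for all orders at once.

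The paper is organized along the lines of [10]. Section 2 states the problem, and section 3 contains the one inequality that we need for the barrier. Section 4 treats existence, optimality conditions, and the multiplier bound. In section 5 we prove (1.1) and draw its consequences. Apart from the existence of minimizers, the whole proof of (1.1) consists of Lemma 3.2 and the proof of Theorem 5.1. No result of [9] or [10] is used.

## 2. The gradient constrained optimal control problem

We work in the setting of [10, section 2]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $K=\overline\Omega_C$ be the closure of a nonempty open set $\Omega_C\subseteq\Omega$, and write $|K|$ for its Lebesgue measure. The state space $U$ is a closed subspace of $C^1(K)\oplus L^2(\Omega\setminus K)$, and $W$ is a dense subspace of $U$. The Banach spaces $Q$ and $Z$ are reflexive, $Q^{\rm ad}\subset Q$ is closed and convex, and $\psi\in C(K)$ is positive. The problem is

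$$\min_{Q^{\rm ad}\times W}J(q,u)=J_1(u)+J_2(q)\quad\text{s.t.}\quad Au=Bq,\quad|\nabla u|^2\le\psi\ \text{ on }K. \tag{2.1}$$

*Assumption 1.* The linear operator $A:W\to Z^*$ has a bounded inverse $A^{-1}:Z^*\to U$, and $B:Q\to Z^*$ is linear and bounded. We put $S:=A^{-1}B$.

*Assumption 2.* The functionals $J_1:U\to\mathbb R$ and $J_2:Q\to\mathbb R$ are convex and lower semicontinuous, and they have Gâteaux derivatives that are bounded on bounded sets. Moreover, $J_1$ is bounded below and $J_2$ is strictly convex.

*Assumption 3.* The set $Q^{\rm ad}$ is bounded, or $J_2$ is coercive.

*Assumption 4.* Some $\breve q\in Q^{\rm ad}$ satisfies $|\nabla S\breve q|^2<\psi$ on $K$.

We eliminate the state by introducing the reduced cost and the slack,

$$j(q):=J(q,Sq),\qquad s(q):=\psi-|\nabla Sq|^2\in C(K).$$

The functional $j$ is strictly convex and lower semicontinuous, and its sublevel sets in $Q^{\rm ad}$ are bounded. The mapping $s$ is continuous and pointwise concave. Problem (2.1) asks for the minimum of $j$ on the nonempty closed convex set $\{q\in Q^{\rm ad}:s(q)\ge0\}$.

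Recall the direct method [4, Chapter II, section 1]. On a closed convex subset of a reflexive Banach space, a proper, convex, lower semicontinuous functional with bounded sublevel sets attains its minimum. The minimizer is unique if the functional is strictly convex where it is finite. Hence (2.1) has a unique solution $(\bar q,\bar u)$. Our estimates involve the two numbers

$$\tau:=\min_K s(\breve q)>0,\qquad D:=j(\breve q)-j(\bar q)\ge0.$$

## 3. The barrier functional and its growth

We use the barriers of [9, 10].

**Definition 3.1.** *Let $r\ge1$ and $\mu>0$. Put $l(v):=+\infty$ for $v\le0$, and for $v>0$ put*

$$l(v):=\begin{cases}-\mu\ln v,&r=1,\\[2pt] \dfrac{\mu^r}{(r-1)v^{r-1}},&r>1.\end{cases}$$

*The barrier functional of order $r$ is $b(v):=\int_K l(v(x))\,dx$ for $v\in C(K)$.*

The function $l$ is convex, nonincreasing, and lower semicontinuous, with $l'(v)=-\mu^r/v^r$ for $v>0$. It is bounded below on bounded sets. Hence $b:C(K)\to\mathbb R\cup\{+\infty\}$ is well defined, convex, nonincreasing and, by Fatou's lemma, lower semicontinuous. If $b(v)<\infty$, then $v>0$ almost everywhere. By continuity it follows that $v\ge0$ on $\Omega_C$, and thus on $K$.

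**Lemma 3.2.** *If $0\le v\in C(K)$ and $\varepsilon>0$, then*

$$b\left(\tfrac12v+\varepsilon\right)\le b(v)+|K|\,\mu^r\varepsilon^{1-r}.$$

*Proof.* Fix $x\in K$ and let $w:=\frac12v(x)+\varepsilon$. Since $2w\ge v(x)$ and $w\ge\varepsilon$,

$$l(w)=l(2w)+\int_w^{2w}\frac{\mu^r}{\sigma^r}\,d\sigma\le l(v(x))+\mu^rw^{1-r}\le l(v(x))+\mu^r\varepsilon^{1-r}.$$

Now integrate over $K$. ∎

## 4. Minimizers of the barrier problems

For $\mu>0$ and $r\ge1$ the barrier problem reads

$$\min_{q\in Q^{\rm ad}}\ j_\mu(q):=j(q)+b(s(q)). \tag{4.1}$$

**Theorem 4.1.** *Under Assumptions 1–4, problem (4.1) has a unique solution $q_\mu$. It satisfies $b(s(q_\mu))<\infty$. In particular, $s(q_\mu)\ge0$ and $j(q_\mu)\ge j(\bar q)$.*

*Proof.* The functional $b\circ s$ is lower semicontinuous. It is convex because $s$ is concave and $b$ is convex and nonincreasing. It is finite at $\breve q$ and bounded below by $b(\psi)\in\mathbb R$. Thus the direct method applies to $j_\mu$. ∎

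We write $u_\mu:=Sq_\mu$ and $s_\mu:=s(q_\mu)$. **The rest of this section is not needed for Theorem 5.1.** It recovers Theorems 4.3 and 4.4 of [10], on which the original proof was built.

If $b(v)<\infty$, the subdifferential $\partial b(v)$ consists of all $m\in C(K)^*$ such that $v$ minimizes $b-\langle m,\cdot\rangle$. Otherwise it is empty. Since $b$ is nonincreasing, every such $m$ is nonpositive, and so $\|m\|=-\langle m,1\rangle$. For $z\in Z$ and $f\in U^*$, the equation $A^*z=f$ means that $\langle Au,z\rangle=\langle f,u\rangle$ for all $u\in W$. Its unique solution is $z=(A^{-1})^*f\in Z^{**}=Z$, and $B^*z=S^*f$.

**Theorem 4.2.** *Let Assumptions 1–4 hold. A control $q_\mu\in Q^{\rm ad}$ with state $u_\mu$ and slack $s_\mu$ solves (4.1) if and only if there are $m_\mu\in\partial b(s_\mu)$, $z_\mu\in Z$, and $q_\mu^*\in Q^*$ with*

$$\begin{aligned}A^*z_\mu&=J_1'(u_\mu)+(-2(\nabla u_\mu)^T\nabla)^*m_\mu,\\ J_2'(q_\mu)&=-B^*z_\mu-q_\mu^*,\\ \langle q_\mu^*,q-q_\mu\rangle&\le0\qquad\forall q\in Q^{\rm ad}.\end{aligned} \tag{4.2}$$

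*Proof.* Both conditions imply $b(s_\mu)<\infty$, so we assume this. For $m_\mu\in\partial b(s_\mu)$ the functional $L:=j+\langle m_\mu,s(\cdot)\rangle$ is convex and Gâteaux differentiable. The first two lines of (4.2) merely define $z_\mu$ and $q_\mu^*=-L'(q_\mu)$. The third then says that $q_\mu$ minimizes $L$ on $Q^{\rm ad}$.

The stated condition therefore means that, for some $m_\mu\in C(K)^*$, the control $q_\mu$ minimizes $L$ and $s_\mu$ minimizes $b-\langle m_\mu,\cdot\rangle$. Equivalently, $(q_\mu,s_\mu)$ minimizes the sum of these functionals:

$$j(q)+b(v)+\langle m_\mu,s(q)-v\rangle\ge j_\mu(q_\mu)\qquad\forall q\in Q^{\rm ad},\ v\in C(K). \tag{4.3}$$

If (4.3) holds, then the choice $v=s(q)$ shows that $q_\mu$ solves (4.1).

For the converse we use the classical separation argument for Lagrange multipliers (cf. [7, section 8.3]). Let $q_\mu$ solve (4.1), and let $M$ be the set of $(w,t)\in C(K)\times\mathbb R$ such that

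$$w<s(q)-v\ \text{ on }K,\qquad t>j(q)+b(v)-j_\mu(q_\mu)$$

for some $q\in Q^{\rm ad}$ and $v\in C(K)$. This set is open and convex. It contains $(0,t)$ for large $t$, as $q=\breve q$ and $v=\tau/2$ show. It does not contain $(0,0)$, because $v<s(q)$ implies $j(q)+b(v)\ge j_\mu(q)\ge j_\mu(q_\mu)$.

By the Hahn–Banach theorem there is $(m_\mu,\alpha)\in C(K)^*\times\mathbb R$ with $\langle m_\mu,w\rangle+\alpha t>0$ on $M$. The points $(0,t)$ force $\alpha>0$, and we scale to $\alpha=1$. Passing to the closure of $M$ gives (4.3). ∎

**Theorem 4.3.** *Under Assumptions 1–4, every multiplier $m_\mu$ in Theorem 4.2 satisfies*

$$\|m_\mu\|_{C(K)^*}\le\frac{2D}{\tau}+|K|\left(\frac{4\mu}{\tau}\right)^r.$$

*Proof.* Insert $q=\frac12(q_\mu+\breve q)$ and $v=\frac12s_\mu+\frac\tau4$ into (4.3). We have $s(q)-v\ge\tau/4$ and $j(q)-j(q_\mu)\le\frac12(j(\breve q)-j(q_\mu))\le D/2$. With Lemma 3.2 we obtain

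$$\frac\tau4\|m_\mu\|\le-\langle m_\mu,s(q)-v\rangle\le\frac D2+|K|\,\mu^r\left(\frac\tau4\right)^{1-r}.\qquad∎$$

## 5. Convergence of the central path

We come to the main theorem.

**Theorem 5.1.** *Let Assumptions 1–4 hold, and let $r\ge1$ and $\mu_0>0$. Then for all $\mu\in(0,\mu_0]$,*

$$0\le J(q_\mu,u_\mu)-J(\bar q,\bar u)\le C\mu,\qquad C:=\frac D{\mu_0}+2|K|\left(\frac{2\mu_0}{\tau}\right)^{r-1}. \tag{5.1}$$

*Proof.* The lower bound holds because $q_\mu$ is feasible. Let $t:=\mu/(2\mu_0)\in(0,\frac12]$ and

$$q:=\tfrac12q_\mu+\left(\tfrac12-t\right)\bar q+t\breve q\in Q^{\rm ad}.$$

Convexity of $j$ and concavity of $s$, together with $s(\bar q)\ge0$ and $s(\breve q)\ge\tau$, give

$$j(q)\le\tfrac12j(q_\mu)+\tfrac12j(\bar q)+tD,\qquad s(q)\ge\tfrac12s_\mu+t\tau.$$

By minimality of $q_\mu$, monotonicity of $b$, and Lemma 3.2,

$$\begin{aligned}j(q_\mu)+b(s_\mu)&\le j(q)+b(s(q))\\&\le\tfrac12j(q_\mu)+\tfrac12j(\bar q)+tD+b(s_\mu)+|K|\,\mu^r(t\tau)^{1-r}.\end{aligned}$$

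The finite number $b(s_\mu)$ cancels, which leaves

$$j(q_\mu)-j(\bar q)\le2tD+2|K|\,\mu^r(t\tau)^{1-r}=C\mu.\qquad∎$$

*Remark 5.1.* For $\mu_0=\tau/2$ the constant is $C=2D/\tau+2|K|$, which does not depend on $r$. For $r=1$ we may let $\mu_0\to\infty$ and obtain the bound $2|K|\mu$ for all $\mu>0$. Differentiability of $J$ was not used.

The number $\mu_0$ is not displayed in [10, Theorem 5.1]. It enters the constant there through the multiplier bound [10, Theorem 4.4], which holds on $(0,\mu_0]$. The next example shows that for $r>1$ no constant can serve for all $\mu>0$ in general. Thus Theorem 5.1 is the full statement.

*Example 5.1.* Let $0<\gamma<r-1$, $\Omega=\Omega_C=(0,1)$, and $\psi=1$. Let $U=W$ consist of the multiples of the function $x\mapsto x$, and let $Z=\mathbb R$ and $Au=u'$. On $Q=\mathbb R^2$ take

$$B(a,y)=y,\qquad J=a^2+y^2,\qquad Q^{\rm ad}=\{(a,y):a>0,\ y\ge a^{-\gamma}\}.$$

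Assumptions 1–4 hold with $\breve q=(2,2^{-\gamma})$. The function $j_\mu(a,y)=a^2+y^2+l(1-y^2)$ increases with $y\in(0,1)$, so its minimizer has $y=a^{-\gamma}<1$. Differentiation along this curve yields

$$a^{2+2\gamma}=\gamma\left(1+\mu^r(1-y^2)^{-r}\right)\ge\gamma\mu^r.$$

Hence $j(q_\mu)\ge(\gamma\mu^r)^{1/(1+\gamma)}$, and $j(q_\mu)/\mu\to\infty$ as $\mu\to\infty$.

The uniform bounds that precede the convergence rate in [10] can now be read off.

**Corollary 5.2.** *Under Assumptions 1–4, for each $r\ge1$ and $\mu_0>0$, the variables $(q_\mu,u_\mu,m_\mu,z_\mu,q_\mu^*)$ with $0<\mu\le\mu_0$ are bounded in $Q\times U\times C(K)^*\times Z\times Q^*$.*

*Proof.* By (5.1) the controls lie in one sublevel set of $j$ in $Q^{\rm ad}$. Hence $q_\mu$ and $u_\mu=Sq_\mu$ are bounded. Theorem 4.3 bounds $m_\mu$. By Assumptions 1 and 2, the first two lines of (4.2) then bound $z_\mu$ and $q_\mu^*$. ∎

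Finally, uniform convexity turns (5.1) into estimates for the controls, by the argument of [10, Corollary 5.2].

**Corollary 5.3.** *In the situation of Theorem 5.1, suppose that for some $c>0$, $p\ge2$, and some norm $\|\cdot\|$,*

$$c\|q_1-q_2\|^p\le J_2(q_1)+J_2(q_2)-2J_2\left(\tfrac12(q_1+q_2)\right)\qquad\forall q_1,q_2\in Q^{\rm ad}.$$

*Then for $0<\mu\le\nu\le\mu_0$,*

$$c\|q_\mu-\bar q\|^p\le C\mu,\qquad c\|q_\nu-q_\mu\|^p\le rC(\nu-\mu).$$

*Proof.* The assumed inequality remains true for the sum $F$ of $J_2$ and a convex functional, wherever $F$ is finite. If $q_1$ minimizes $F$ on a convex subset of $Q^{\rm ad}$ containing $q_2$, it gives $c\|q_1-q_2\|^p\le F(q_2)-F(q_1)$. Taking $F=j$ on the feasible set and using (5.1) proves the first estimate.

For the second take $F=j_\mu$. With $\theta:=(\mu/\nu)^r$ we have $j_\mu=\theta j_\nu+(1-\theta)j$. Minimality of $q_\nu$, (5.1), and Bernoulli's inequality yield

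$$j_\mu(q_\nu)-j_\mu(q_\mu)\le(1-\theta)\big(j(q_\nu)-j(q_\mu)\big)\le(1-\theta)C\nu\le rC(\nu-\mu).\qquad∎$$
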